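# On minimal stochastic LPV state-space representations for arbitrary scheduling: realization theory without innovation form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a realization theory for affine LPV state-space representations driven by white Gaussian noise. Two representations count as equivalent if their outputs have the same distribution for *every* scheduling signal. When the noise gains may depend on finitely many past scheduling values, the minimal dimension is the rank of a Hankel matrix. If the state matrix is not identically singular, this dimension is attained by an affine representation, minimality is a rank condition, and minimal representations differ only by a change of basis and one constant symmetric matrix. In the class with constant output matrices and invertible noise feedthrough, a generic model is identifiable without any innovation or minimum-phase assumption.

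For observable, mean-square stable models with white scheduling and nonsingular measurement noise, the Kalman gain depends either on at most $n$ past scheduling values, $n$ being the dimension, or on infinitely many. In the second case, filters with a fixed scheduling memory stay bounded away from the optimal predictor, whatever their dimension. Finally, a mean-square stable model whose known dimension equals its Hankel rank can be estimated from one white-scheduling trajectory, consistently for all scheduling signals.

## I. Introduction

A *Linear Parameter-Varying* (LPV) model is identified under one scheduling signal and then used under others. For the deterministic part of the model, realization theory explains why this is legitimate [10]. For the stochastic part, the usual approach is to assume that the true system is minimal and in innovation form [1], [3]–[5], [7], [9].

Rouphael, Petreczky and Belkoura [1] give algebraic conditions for this assumption. They also observe that converting a system to innovation form preserves its output for the given scheduling process, but possibly not for another one. This leaves three questions. Which stochastic LPV models agree for all scheduling signals? Can such a model be recovered from one experiment? And how much is lost by insisting on innovation form?

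**Contribution.** We answer these questions for autonomous stochastic LPV state-space representations with affine dependence (*asLPV-SSA*), driven by white Gaussian noise that is independent of the scheduling. Call such a model *regular* if the determinant of its state matrix is not the zero polynomial.

- *Minimality* (Theorem 1). Every asLPV-SSA can be reduced to its Hankel rank, at the price of a finite scheduling memory in the noise gains. For regular models no memory is needed, and minimality is a rank condition.
- *Uniqueness* (Theorems 2 and 3). We describe all equivalent models whose dimension is the Hankel rank. For regular models the freedom is a change of basis and one constant symmetric matrix. In the class with constant output matrices and invertible noise feedthrough, this matrix is generically zero. So the true system is identifiable, even if it is not in innovation form.
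- *Innovation form* (Theorem 4). For observable, mean-square stable models with white scheduling and nonsingular measurement noise, either the Kalman filter has scheduling memory at most $n$, or no innovation form of finite memory exists in any dimension. With constant output matrices, the second case holds generically unless the model is already in innovation form.
- *Identification* (Theorem 5). Let the model be mean-square stable, with known dimension equal to its Hankel rank. One white-scheduling trajectory then gives an estimate that is consistent for every scheduling signal. Under uniform stability the error is $O_P(N^{-1/2})$, uniformly in the signal.

**Motivation for going beyond innovation form.** For LTI systems, assuming innovation form costs nothing, and without such a normalization the spectral factor is not unique. The results above show that both statements fail for generic LPV systems. The reason is that the output covariance conditional on the scheduling contains much more information than the averaged covariances used in [1], [2].

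**Related work.** The theory of [1]–[5] concerns averaged covariances for one fixed scheduling process, and its innovation noise need not be independent of the scheduling. Our results concern a finer equivalence and do not contradict it.

Cox and Tóth [6] derived an innovation form for each scheduling signal, with a gain that depends on the scheduling past. They proved a fading-memory property, and showed by example that dynamic dependence can sometimes be removed by adding states. This is cited in [7], [8] in support of approximating general noise by a static gain in a larger model. Theorem 4 gives a lower bound on the error of such approximations that is independent of the dimension. Filters with partial mode information are studied for jump systems in [16].

The parametrization of LTI realizations by a symmetric matrix is classical [11], [12], as is the treatment of inputs as observed noises [13]. We also use the deterministic theory of [10] and standard Kalman filter identities [17]. The idea that time variation can reveal what stationary covariances hide appears in blind equalization [14] and in econometrics [15]. The main new step here is a rank argument that limits how long a state covariance can remember the scheduling without affecting the output.

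**Outline of the paper.** Section II fixes the definitions. Sections III and IV contain the results on realization and on innovation form. Section V treats identification and Section VI gives examples. The proofs are in the Appendix.

## II. Preliminaries

### A. Representations and equivalence

For $a\in\mathbb R^q$ let $A(a)=A_0+\sum_{i=1}^q a_iA_i$, and define $K(a),C(a),F(a)$ in the same way. We write $A[t]=A(\mu(t))$, and similarly for other matrix functions. An *asLPV-SSA* of dimension $n$ is a system

$$
\mathcal S:\quad \mathbf x(t+1)=A[t]\mathbf x(t)+K[t]\mathbf v(t),\qquad \mathbf y(t)=C[t]\mathbf x(t)+F[t]\mathbf v(t). \tag{1}
$$

Here $\mathbf x(t)\in\mathbb R^n$, $\mathbf y(t)\in\mathbb R^p$, the $\mathbf v(t)$ are independent standard Gaussian vectors, and $A_0$ is Schur (its eigenvalues lie in the open unit disk). In [1], $C$ and $F$ are constant. We call $\mathcal S$ *regular* if $\det A(a)\not\equiv0$.

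A *scheduling signal* is a map $\mu:\mathbb Z\to\mathbb R^q$ that vanishes for all sufficiently negative $t$. With $\Phi(t,s)=A[t-1]\cdots A[s]$ and $\Phi(s,s)=I$, the state is

$$
\mathbf x(t)=\sum_{s<t}\Phi(t,s+1)K[s]\mathbf v(s). \tag{2}
$$

We also use *representations with noise memory $d$*. In these, $A$ and $C$ remain affine, but $K[t]$ and $F[t]$ may be arbitrary fixed functions of $\mu(t-d),\dots,\mu(t)$.

**Definition 1 (Equivalence).** Two representations are *equivalent* if their outputs have the same distribution for every scheduling signal. An asLPV-SSA is *minimal* if no equivalent asLPV-SSA has smaller dimension. Two asLPV-SSAs are *isomorphic* if
$$(A',K',C',F')=(TAT^{-1},\,TKO,\,CT^{-1},\,FO)$$
for a constant nonsingular $T$ and a constant orthogonal $O$.

Let $\mathcal D_{\mathcal S}$ be (1) with $\mathbf v$ regarded as a deterministic input. For a word $w=\sigma_1\cdots\sigma_k$ over $\{0,\dots,q\}$ put $A_w=A_{\sigma_k}\cdots A_{\sigma_1}$. The system $\mathcal D_{\mathcal S}$ is *span-reachable* if the columns of the $A_wK_j$ span $\mathbb R^n$. It is *observable* if the $C_jA_w$ have no common nonzero kernel vector. Words of length less than $n$ suffice, and $\mathcal D_{\mathcal S}$ is minimal exactly when it has both properties [10].

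### B. Scheduling processes

Scheduling processes are always independent of the noise. We call $\boldsymbol\mu$ *white* if it is i.i.d. and bounded, has a density, and has zero mean and identity covariance. The last condition is a normalization. We call $\mathcal S$ *mean-square stable* if $\sum_{i=0}^qA_i\otimes A_i$ is Schur. For white scheduling, (2) then defines a stationary ergodic process with finite variance.

**Proposition 1 (One experiment determines all).** Let $\mathcal S,\mathcal S'$ be asLPV-SSAs.

1. Suppose that each $\boldsymbol\mu(t)$ has a conditional density given its past, and that (2) converges in mean square for both systems along almost every path of $\boldsymbol\mu$. If $(\mathbf y,\boldsymbol\mu)$ and $(\mathbf y',\boldsymbol\mu)$ have the same distribution, then $\mathcal S$ and $\mathcal S'$ are equivalent.
2. The converse holds if $\boldsymbol\mu$ is white and both systems are mean-square stable.

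Part 1 allows correlated and rate-bounded scheduling.

### C. Covariances and the Hankel matrix

Fix a scheduling signal. Put $P(t)=E[\mathbf x(t)\mathbf x(t)^T]$, $G(t)=E[\mathbf x(t+1)\mathbf y(t)^T]$, $\Lambda(t)=E[\mathbf y(t)\mathbf y(t)^T]$, and

$$
J=\begin{bmatrix}A\\C\end{bmatrix},\qquad M=\begin{bmatrix}K\\F\end{bmatrix}\begin{bmatrix}K\\F\end{bmatrix}^T .
$$

Then

$$
\begin{bmatrix}P(t+1)&G(t)\\G(t)^T&\Lambda(t)\end{bmatrix}=J[t]P(t)J[t]^T+M[t], \tag{3}
$$

$$
E[\mathbf y(t)\mathbf y(s)^T]=C[t]\Phi(t,s+1)G(s),\qquad t>s. \tag{4}
$$

For sufficiently negative $t$, $P(t)$ equals the solution $P^\circ$ of $P^\circ=A_0P^\circ A_0^T+K_0K_0^T$.

**Definition 2 (Hankel rank).** The block rows of the matrix $\mathcal H$ are indexed by a time $t\ge0$ and values $\mu(0),\dots,\mu(t)$. Its block columns are indexed by a time $s<0$ and the values of a signal at negative times. The corresponding block is $E[\mathbf y(t)\mathbf y(s)^T]$. The *Hankel rank* is $h=\operatorname{rank}\mathcal H$.

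Equivalent representations have the same $\mathcal H$. By (4), its blocks factor as $C[t]\Phi(t,0)\cdot\Phi(0,s+1)G(s)$. The right factors span the smallest subspace $\mathcal V$ that is invariant under all $A_i$ and contains the columns of every $G(t)$, for every signal. Thus $h\le n$, and $h=\dim\mathcal V$ for an observable representation. Moreover, $h=n$ exactly when the representation is observable and $\mathcal V=\mathbb R^n$.

## III. Main results: minimality and uniqueness for arbitrary scheduling

### A. Minimality

Let $B_{\mathcal S}$ be the matrix obtained by placing side by side the blocks

$$
A_i,\quad K_i,\quad A_0P^\circ A_i^T+K_0K_i^T\quad(1\le i\le q),\qquad A_0P^\circ C_j^T+K_0F_j^T\quad(0\le j\le q).
$$

**Theorem 1 (Minimality).** Let $\mathcal S$ be an asLPV-SSA of dimension $n$ and Hankel rank $h$.

1. Every equivalent representation with finite noise memory has dimension at least $h$. There is one with dimension $h$ and noise memory at most $n-h$.
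2. If $\mathcal S$ is regular, it is equivalent to a regular asLPV-SSA of dimension $h$.
3. A regular $\mathcal S$ is minimal if and only if $\mathcal D_{\mathcal S}$ is minimal and the pair $(A_0,B_{\mathcal S})$ is controllable.

In particular, if $\mathcal S$ is regular and $[A_1\ K_1\ \cdots\ A_q\ K_q]$ has full row rank, then stochastic and deterministic minimality coincide. The analogous statement in [1, Theorem 4] requires innovation form. Regularity cannot be dropped from part 2: Example 3 shows that the minimization problem for non-regular asLPV-SSAs contains the Hurwitz problem on sums of squares.

### B. Uniqueness

**Theorem 2 (Equivalent representations).** Let $\mathcal S,\mathcal S'$ be asLPV-SSAs of dimension $n$, and let $\mathcal S$ have Hankel rank $n$. They are equivalent if and only if, after a change of basis, $A'=A$, $C'=C$ and

$$
M'[t]-M[t]=\begin{bmatrix}\Delta(t+1)&0\\0&0\end{bmatrix}-J[t]\Delta(t)J[t]^T \tag{5}
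$$

for all signals, where the symmetric matrix $\Delta(t)$ is a fixed function of $\mu(t-n),\dots,\mu(t-1)$.

If $J(a)$ has full column rank for some $a$, in particular if $\mathcal S$ is regular, then $\Delta$ is constant.

The matrix $\Delta(t)$ is the difference of the two state covariances. Each of these generally depends on the entire scheduling past, so the constancy of $\Delta$ is a strong restriction. It often forces $\Delta=0$. When $FF^T$ is nonsingular, write

$$
F^\dagger=F^T(FF^T)^{-1},\qquad \Gamma(a)=A(a)-K(a)F(a)^\dagger C(a).
$$

If $C$ and $F$ are constant, $\Gamma$ is affine with coefficients $\Gamma_i=A_i-K_iF^\dagger C$.

**Theorem 3 (Identifiability without innovation form).** Let $\mathcal S,\mathcal S'$ be equivalent asLPV-SSAs whose dimension equals their Hankel rank.

1. Let $F,F'$ be constant and nonsingular, and let $\det\Gamma(a)\not\equiv0$. If $\mathcal S,\mathcal S'$ are not isomorphic, there is a nonzero subspace $\mathcal U$, invariant under every $\Gamma(a)$, such that $\det(\Gamma(a)|_{\mathcal U})$ is a nonzero constant. No such subspace exists if $C$ is constant and $\Gamma_1$ is nonsingular.
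2. If $K,F,K',F'$ are constant and $A_1$ is nonsingular, then $(A',C',M')=(A,C,M)$ after a change of basis.

For LTI systems, $\mathcal U$ corresponds to the zeros that are reflected in the unit circle. Part 1 says that a group of zeros can be reflected only if its product does not vary with the scheduling. Part 2 says that the process, measurement and cross covariances of the noise are all identifiable.

**Corollary 1.** Let $C,F$ be constant and $F$ nonsingular. Assume that $\mathcal D_{\mathcal S}$ is minimal and that $A_1,\Gamma_1$ are nonsingular. Then $\mathcal S$ is minimal, and every equivalent asLPV-SSA of the same dimension with constant nonsingular $F'$ is isomorphic to $\mathcal S$.

This follows from Theorems 1 and 3. For $q\ge1$, the hypotheses exclude only a proper algebraic subset of the parameters, and they involve no stability condition on $\Gamma$. By Proposition 1, equivalence can be replaced by equality of distributions in one experiment.

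**Remark 1 (Control inputs).** Theorems 1 and 2 also cover affine input terms $B[t]\mathbf u(t)$ and $D[t]\mathbf u(t)$. Append a white Gaussian $\mathbf u$ to both the noise and the output. The distribution of $(\mathbf y,\mathbf u)$ carries exactly the input-output map and the covariance of the noise response. The columns of $B(a)$ then lie in $\mathcal V$, so the reduction in Appendix B preserves the form of the input channel.

## IV. Main results: the scheduling memory of innovation forms

In this section $\boldsymbol\mu$ is white, $\mathcal S$ is observable and mean-square stable, and $R(a)=F(a)F(a)^T$ is nonsingular for all $a$.

Let $\hat{\mathbf x}(t)$ and $\hat{\mathbf y}(t)$ be the conditional expectations of $\mathbf x(t)$ and $\mathbf y(t)$ given $\boldsymbol\mu$ and the outputs before time $t$. Let $\mathbf e=\mathbf y-\hat{\mathbf y}$, and let $\Pi(t)$ be the covariance of $\mathbf x(t)-\hat{\mathbf x}(t)$ given $\boldsymbol\mu$. It depends only on the scheduling before time $t$. The Kalman equations [17] are

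$$
\begin{aligned}
&\hat{\mathbf x}(t+1)=A[t]\hat{\mathbf x}(t)+L(t)\mathbf e(t),\qquad \mathbf y(t)=C[t]\hat{\mathbf x}(t)+\mathbf e(t),\\
&\Omega=C\Pi C^T+R,\qquad L=(A\Pi C^T+KF^T)\Omega^{-1},\\
&\Pi(t+1)=A\Pi A^T+KK^T-L\Omega L^T,
\end{aligned}\tag{6}
$$

where omitted time arguments equal $t$.

**Definition 3 (Memory).** An *innovation form with memory $d$* is a system of any finite dimension,
$$\boldsymbol\xi(t+1)=\mathsf A(t)\boldsymbol\xi(t)+\mathsf L(t)\mathbf e(t),\qquad \mathbf y(t)=\mathsf C(t)\boldsymbol\xi(t)+\mathbf e(t).$$
Its matrices are measurable functions of $\boldsymbol\mu(t-d),\dots,\boldsymbol\mu(t)$. Given $\boldsymbol\mu$, the entries of $\boldsymbol\xi(t)$ lie in the closed linear span of the past outputs.

We also define

$$
\delta_d=\inf E\Big\|\hat{\mathbf y}(0)-\sum_{k=1}^{r}\alpha_k\,\mathbf y(-k)\Big\|^2 ,
$$

where the infimum is over all $r$ and all measurable matrix functions $\alpha_k$ of $\boldsymbol\mu(-k-d),\dots,\boldsymbol\mu(0)$.

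Consider any linear filter started from zero whose matrices at time $t$ depend on $\boldsymbol\mu(t-d),\dots,\boldsymbol\mu(t)$. Whatever its dimension, its mean-square prediction error exceeds the optimum by at least $\delta_d$. The predictors of [1], [2] are limits of predictors with $d=0$.

**Theorem 4 (Memory dichotomy).** Under the assumptions of this section, exactly one of the following holds.

- **(i)** $\Pi(t)$ is almost surely a function of $\boldsymbol\mu(t-n),\dots,\boldsymbol\mu(t-1)$. Then (6) is an innovation form of dimension $n$ and memory $n$.
- **(ii)** There is no innovation form of finite memory, in any dimension, and $\delta_d>0$ for every $d$.

If $\det\Gamma(a)\not\equiv0$, then (i) holds if and only if $\Pi$ is constant.

If $C,F$ are constant and $\Gamma_1$ is nonsingular, then (i) holds if and only if $\Pi=0$. In that case $\mathbf e=F\mathbf v$ and $K=KF^\dagger F$, so $\mathcal S$ itself, with noise $F\mathbf v$, is the innovation form.

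For example, let $C,F$ be constant and $A_1$ nonsingular, and let the process noise be nonzero and independent of the measurement noise. Then $KF^T=0$ and $K\neq0$, so (ii) holds. Additional states cannot bring a filter with static scheduling dependence arbitrarily close to the optimal predictor.

## V. Identification from one trajectory

Let $\boldsymbol\mu$ be white, $\mathcal S$ mean-square stable, and $\ell=n(n+1)/2$. For $0\le k\le 2n$, the conditional expectation

$$
E\big[\mathbf y(k)\mathbf y(0)^T\mid\boldsymbol\mu(t)=a^{t},\ -\ell\le t\le k\big] \tag{7}
$$

is a polynomial of degree at most two in each vector $a^t$. It is computed from (3)–(4), starting at time $-\ell$ from $\bar P=E[\mathbf x(0)\mathbf x(0)^T]$. Let $\theta$ collect the coefficients of these polynomials.

For $k\ge1$, (7) has the form $C(a^k)A(a^{k-1})\cdots A(a^1)\,g(a^{-\ell},\dots,a^0)$. If $\mathsf G$ is the matrix of all coefficients of $g$, then $\theta$ contains the products $C_jA_w\mathsf G$ for $|w|\le2n-1$. Let $\mathsf O$ stack the $C_jA_w$, and let $\mathsf R$ concatenate the $A_w\mathsf G$, both for $|w|<n$. The entries of
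$$\mathsf H=\mathsf O\mathsf R,\qquad \mathsf H_i=\mathsf OA_i\mathsf R,\qquad \mathsf H^j=C_j\mathsf R$$
are therefore entries of $\theta$.

Write $M(a)=\sum_{i,j=0}^qa_ia_jW_{ij}$ with $a_0=1$, where $W=(W_{ij})$ is a symmetric block matrix. It comes from an asLPV-SSA exactly when it is positive semidefinite. The recipe above defines a map $\theta(A,C,W)$ for every symmetric $W$, with $\bar P$ obtained from the averaged Lyapunov equation. This map is linear in $W$, and smooth in $(A,C)$ on the mean-square stable set.

> **Algorithm 1 (Identification).**
>
> **Input:** $n$ and the data $(\mathbf y(t),\boldsymbol\mu(t))_{t=1}^N$.
>
> 1. For $k=0,\dots,2n$, regress $\mathbf y(t+k)\mathbf y(t)^T$ by least squares on the monomials of degree at most two in each of $\boldsymbol\mu(t-\ell),\dots,\boldsymbol\mu(t+k)$. This gives $\hat\theta$, and hence $\hat{\mathsf H},\hat{\mathsf H}_i,\hat{\mathsf H}^j$.
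> 2. Let $U\Sigma V^T$ be the rank-$n$ truncated singular value decomposition of $\hat{\mathsf H}$. Put $\hat A_i=U^T\hat{\mathsf H}_iV\Sigma^{-1}$ and $\hat C_j=\hat{\mathsf H}^jV\Sigma^{-1}$.
> 3. Minimize $\|\theta(\hat A,\hat C,W)-\hat\theta\|$ over $W\succeq0$, and factor a minimizer $\hat W$ to obtain $\hat K_i,\hat F_i$.
>
> **Output:** $\hat{\mathcal S}_N=(\hat A,\hat K,\hat C,\hat F)$.

Step 2 is the Ho–Kalman algorithm, and step 3 is a convex problem. No Riccati equation is solved. The number of regressors is independent of $N$, but exponential in $\ell$.

**Theorem 5 (Consistency for all scheduling signals).** Let $\boldsymbol\mu$ be white, and let $\mathcal S$ be mean-square stable with Hankel rank equal to its dimension $n$.

1. Almost surely, $\hat{\mathcal S}_N$ is well defined for large $N$, and its output covariances converge to those of $\mathcal S$ for every scheduling signal.
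2. Suppose that $\|\Phi(t,s)\|\le c\lambda^{t-s}$, with $\lambda<1$, for all signals with values in a compact set $\mathcal P\ni0$. Then the convergence is uniform over these signals and over all pairs of times. If $\boldsymbol\mu$ also takes its values in $\mathcal P$, the uniform error is $O_P(N^{-1/2})$.

By Theorem 1, the rank assumption holds for every regular minimal model.

## VI. Examples

In Examples 1 and 2 the scheduling variance is not normalized. Rescaling it does not affect the conclusions.

**Example 1 (Averaging can hide a state).** Let
$$\mathbf x(t+1)=\boldsymbol\mu(t)(\mathbf x(t)-\mathbf v(t)),\qquad \mathbf y=\mathbf x+\mathbf v,$$
with white scheduling of variance $1/2$. Then $\bar P=1$ and $G(t)=\boldsymbol\mu(t)(P(t)-1)$. All the lagged covariances used in [1] vanish, so the minimal innovation form of [1] has dimension zero and output variance $2$. In contrast, Corollary 1 shows that the system is minimal and identifiable. For the zero scheduling signal its output variance is $1$.

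**Example 2 (The system of [1, Example 4]).** Let

$$
A_0=\begin{bmatrix}0.4&0.4\\0.2&0.1\end{bmatrix},\quad A_1=\begin{bmatrix}0.1&0.1\\0.2&0.3\end{bmatrix},\quad K_0=K_1=\begin{bmatrix}0\\1\end{bmatrix},\quad C=[10\ \ 0],\quad F=1,
$$

with $\boldsymbol\mu(t)$ uniform on $[-1.5,1.5]$. This system is used in [1] to illustrate non-uniqueness. However, $\mathcal D_{\mathcal S}$ is minimal, $\det A_1=0.01$ and $\det\Gamma_1=1.01$. By Corollary 1 and Proposition 1, the distribution of $(\mathbf y,\boldsymbol\mu)$ determines it up to isomorphism, among two-dimensional Gaussian models with constant nonsingular $F$.

We show that it falls under case (ii) of Theorem 4. Since $\det\Gamma(a)=(0.4+0.1a)(9.9+10.1a)$,
$$E\log|\det\Gamma[t]|\ge\log(0.25\cdot10.1\cdot1.5)-1>0.$$
Let $\Pi_k(t),\Omega_k(t)$ be the quantities in (6) when only the last $k$ outputs are used. Then $\Pi_0=P\succ0$ almost surely, and $\Pi_k$ decreases to $\Pi$. Identity (10) below with $\tilde L=K[t]$, together with (12), gives

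$$
\det\Pi_k(t+1)\ge\det\Pi_{k+1}(t+1)=\det\Pi_k(t)\,\frac{(\det\Gamma[t])^2}{\Omega_k(t)} .
$$

If $\Pi=0$, then $E\log\Omega_k\to0$. For large $k$, the ergodic theorem would then give $\log\det\Pi_k(t)\to\infty$ as $t\to\infty$, which contradicts stationarity. Hence $\Pi\ne0$.

**Example 3 (Non-regular models and the Hurwitz problem).** Let $A=0$, $F=0$, $K(a)=a_1I_{pq}$ and $C(a)=[a_1I_p\ \cdots\ a_qI_p]$. The outputs are independent, so $h=0$, and
$$\Lambda(t)=\mu_1(t-1)^2\,\|\mu(t)\|^2I_p.$$
Take an equivalent asLPV-SSA of dimension $r$. Comparing the coefficients of $\mu_1(t-1)^2$ gives $C'(a)YC'(a)^T=\|a\|^2I_p$ for some $Y\succeq0$. At $a=0$ this forces $C'_0Y^{1/2}=0$. Thus
$$\|z\|^2\|a\|^2=\|z^TC'(a)Y^{1/2}\|^2$$
is a sum of $r$ squares of bilinear forms in $z\in\mathbb R^p$ and $a\in\mathbb R^q$. Conversely, such a formula gives an equivalent model with $A=0$, $F=0$ and $K(a)=a_1I_r$.

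The minimal dimension is therefore the least $r$ for which a real sums-of-squares formula of size $[p,q,r]$ exists. Determining this number is the Hurwitz problem [18].

## VII. Conclusion

Regular Gaussian LPV models have a minimality and uniqueness theory that holds for all scheduling signals at once. For generic models with constant output matrices and invertible noise feedthrough, innovation form is not needed for identifiability. If such a model is not already in innovation form, then under the assumptions of Section IV it has no innovation form of finite memory.

Our arguments use scheduling variables with a continuous range that are independent of the noise. Switched systems with singular modes, noise-dependent scheduling, and computationally efficient versions of Algorithm 1 remain to be studied.

## References

[1] E. Rouphael, M. Petreczky and L. Belkoura. On minimal LPV state-space representations in innovation form: an algebraic characterization. arXiv:2203.15409, 2022.

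[2] M. Petreczky and R. Vidal. Realization theory for a class of stochastic bilinear systems. *IEEE Trans. Automatic Control*, 63(1):69–84, 2018.

[3] E. Rouphael, M. Mejari, M. Petreczky and L. Belkoura. Towards stochastic realization theory for generalized linear switched systems with inputs. arXiv:2403.11012, 2024.

[4] E. Rouphael, M. Mejari, M. Petreczky and L. Belkoura. Minimal covariance realization and system identification algorithm for a class of stochastic linear switched systems with i.i.d. switching. arXiv:2403.14259, 2024.

[5] M. Mejari and M. Petreczky. Consistent and computationally efficient estimation for stochastic LPV state-space models: realization based approach. *Proc. IEEE CDC*, 3805–3810, 2019.

[6] P. B. Cox and R. Tóth. On the connection between different noise structures for LPV-SS models. arXiv:1610.09173, 2016.

[7] P. B. Cox and R. Tóth. Linear parameter-varying subspace identification: a unified framework. *Automatica*, 123:109296, 2021.

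[8] P. B. Cox, R. Tóth and M. Petreczky. Towards efficient maximum likelihood estimation of LPV-SS models. *Automatica*, 97:392–403, 2018.

[9] J. W. van Wingerden and M. Verhaegen. Subspace identification of bilinear and LPV systems for open- and closed-loop data. *Automatica*, 45(2):372–381, 2009.

[10] M. Petreczky, R. Tóth and G. Mercère. Realization theory for LPV state-space representations with affine dependence. *IEEE Trans. Automatic Control*, 62(9):4667–4674, 2017.

[11] B. D. O. Anderson. The inverse problem of stationary covariance generation. *J. Statistical Physics*, 1:133–147, 1969.

[12] A. Lindquist and G. Picci. *Linear Stochastic Systems*. Springer, 2015.

[13] J. H. van Schuppen. Stochastic realization of a Gaussian stochastic control system. *Acta Applicandae Mathematicae*, 35:193–212, 1994.

[14] L. Tong, G. Xu and T. Kailath. Blind identification and equalization based on second-order statistics: a time domain approach. *IEEE Trans. Information Theory*, 40(2):340–349, 1994.

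[15] R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 85(4):777–792, 2003.

[16] E. F. Costa and B. de Saporta. Linear minimum mean square filters for Markov jump linear systems. arXiv:1601.00772, 2016.

[17] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice Hall, 1979.

[18] D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.

## Appendix

### A. Technical lemmas and proof of Proposition 1

A statement about finitely many scheduling values holds *generically* if it holds outside a proper algebraic set. It then holds almost surely for white scheduling. A polynomial that vanishes on a set of positive measure vanishes identically.

**Lemma 1 (Stabilization of ranks).** Let the $r\times r$ matrix $H(t)$ be a fixed rational function of $\mu(t-d),\dots,\mu(t)$, and put $\Psi(t,s)=H(t-1)\cdots H(s)$. There is an integer $\nu\le r$, called the *index*, such that for $t\ge s\ge\nu$ the matrix $\Psi(t,s)$ is generically injective on $\operatorname{Im}\Psi(s,0)$. If $\det H\not\equiv0$, then $\nu=0$.

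*Proof.* The generic rank $\rho_k$ of $\Psi(s+k,s)$ does not depend on $s$. Apply the Frobenius inequality
$$\operatorname{rank}XY+\operatorname{rank}YZ\le\operatorname{rank}Y+\operatorname{rank}XYZ$$
with $X=H(k+1)$, $Y=\Psi(k+1,1)$ and $Z=H(0)$. This gives $2\rho_{k+1}\le\rho_k+\rho_{k+2}$.

The differences $\rho_k-\rho_{k+1}$ are thus nonincreasing nonnegative integers with sum at most $r$. Let $\nu$ be the first $k$ at which the difference is zero. Then $\nu\le r$ and $\rho_t=\rho_s$ for $t\ge s\ge\nu$, which is the claimed injectivity. ∎

**Lemma 2 (Forgetting).** Let $(A,C)$ be observable. Let $\pi$ be the quotient map by a subspace invariant under all $A_i$, so that $\pi A(a)=\bar A(a)\pi$, and let $\nu$ be the index of $\bar A[t]$. For a symmetric $X$ put $X(t)=\Phi(t,0)X\Phi(t,0)^T$. Suppose that

$$
\pi A[t]X(t)C[t]^T=0\quad\text{for all }t\ge0\text{ and all }\mu(0),\dots,\mu(t).
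$$

Then $\pi X(\nu)=0$ for all $\mu(0),\dots,\mu(\nu-1)$.

*Proof.* Let $\bar\Phi$ be the transition matrix of $\bar A$. For $t\ge\nu$ the hypothesis reads

$$
\bar\Phi(t+1,\nu)\;\pi X(\nu)\;\Phi(t,\nu)^TC[t]^T=0 .
$$

The columns of $\pi X(\nu)$ lie in $\operatorname{Im}\bar\Phi(\nu,0)$. By Lemma 1, the first factor can be cancelled generically. So $\pi X(\nu)\Phi(t,\nu)^TC[t]^T=0$ generically, and hence identically. Now $X(\nu)$ does not involve $\mu(\nu),\mu(\nu+1),\dots$. Varying these values and using observability gives the claim. ∎

A *signed model* is a triple $(A,C,M)$ with $A,C$ affine, $A_0$ Schur, and $M$ a symmetric matrix polynomial of degree at most two, not necessarily semidefinite. Let $Q$ be the leading $n\times n$ block of $M$, and put
$$\mathcal T_a(P)=A(a)PA(a)^T+Q(a).$$
Let $P^\circ$ be the fixed point of $\mathcal T_0$. Given $P(0)$, equations (3)–(4) define formal output covariances at nonnegative times. We call $P(0)$ *null* if they vanish for all $\mu(0),\mu(1),\dots$. The formal covariances for a scheduling signal are obtained by starting from $P^\circ$ before the signal leaves zero.

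**Lemma 3.**

(a) If some matrix is null, the formal covariances vanish for every scheduling signal.

(b) Assume mean-square stability, let $\boldsymbol\mu$ be white, and let $\bar P=E\,\mathcal T_{\boldsymbol\mu(0)}(\bar P)$. The affine hull $\mathcal A$ of all matrices $\mathcal T_{a^1}\cdots\mathcal T_{a^\ell}(\bar P)$ is invariant under every $\mathcal T_a$ and contains $P^\circ$.

*Proof.* (a) The null matrices form a closed set that is invariant under each $\mathcal T_a$. If it contains $P$, it contains $\lim_k\mathcal T_0^k(P)=P^\circ$.

(b) Let $\mathcal A_k$ be the affine hull obtained with $k$ factors. The equation for $\bar P$ gives $\mathcal A_0\subseteq\mathcal A_1$, and hence $\mathcal A_k\subseteq\mathcal A_{k+1}$ for all $k$. Once two consecutive hulls agree, the chain is constant. The symmetric matrices have dimension $\ell$, so $\mathcal A_\ell=\mathcal A_{\ell+1}$. This proves invariance, and $P^\circ=\lim_k\mathcal T_0^k(\bar P)\in\mathcal A$. ∎

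*Proof of Proposition 1.* The difference of the two output covariances is generated by a signed model. Its state matrix is $\operatorname{diag}(A,A')$, its output matrix is $[C\ C']$, and the noise covariance of $\mathcal S'$ enters with a minus sign.

For almost every scheduling past, start this model from $\operatorname{diag}(P(0),-P'(0))$. Each formal covariance is a polynomial in finitely many future scheduling values. These values have a conditional density, and the polynomial vanishes almost surely. So the initial matrix is null, and Lemma 3(a) proves part 1.

For part 2, replace $\boldsymbol\mu(t)$ by zero for $t<-k$. The resulting outputs of $\mathcal S$ and $\mathcal S'$ have the same joint distribution with $\boldsymbol\mu$. By mean-square stability they converge in mean square to $\mathbf y$ and $\mathbf y'$ as $k\to\infty$. ∎

### B. Proof of Theorem 1

**Parts 1 and 2.** The factorization of $\mathcal H$ also holds for representations with noise memory, which gives the lower bound.

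Factoring out the unobservable subspace preserves the output, the stability of $A_0$ and regularity. We may therefore assume that $\mathcal S$ is observable, so that $h=\dim\mathcal V$. Let $\pi$ be the quotient map by $\mathcal V$, and let $\nu\le n-h$ be the index of the induced state matrix. If $\mathcal S$ is regular, then $\nu=0$.

Take two scheduling pasts, and let $X$ be the difference of the corresponding matrices $P(0)$. Continue both by the same arbitrary values from time $0$. By (3), the two matrices $P(t)$ differ by $X(t)$, and the two matrices $G(t)$ differ by $A[t]X(t)C[t]^T$. Since $\pi G(t)=0$ for every signal, Lemma 2 applies. By shift invariance,

$$
\pi P(t)\ \text{ depends only on }\ \mu(t-\nu),\dots,\mu(t-1). \tag{8}
$$

Choose coordinates $\mathbf x=(\mathbf x^1,\mathbf x^2)$ with $\mathcal V=\{x^2=0\}$, and denote matrix blocks by superscripts. Then $A^{21}=0$. Using the Moore–Penrose inverse, put

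$$
Z(t)=P^{12}(t)P^{22}(t)^\dagger,\qquad \mathbf z(t)=\mathbf x^1(t)-Z(t)\mathbf x^2(t).
$$

The vector $\mathbf z(t)$ is uncorrelated with $\mathbf x^2(t)$. Substitution in (1) gives

$$
\begin{bmatrix}\mathbf z(t+1)\\\mathbf y(t)\end{bmatrix}=\begin{bmatrix}A^{11}\\C^1\end{bmatrix}\mathbf z(t)+\mathbf w(t), \tag{9}
$$

where

$$
\mathbf w(t)=\begin{bmatrix}A^{11}Z(t)+A^{12}-Z(t+1)A^{22}\\C^1Z(t)+C^2\end{bmatrix}\mathbf x^2(t)+\begin{bmatrix}K^1-Z(t+1)K^2\\F\end{bmatrix}\mathbf v(t),
$$

and the system matrices are evaluated at $\mu(t)$.

We claim that the $\mathbf w(t)$ are independent. The vector $\mathbf x^2(t+1)=A^{22}\mathbf x^2(t)+K^2\mathbf v(t)$ is uncorrelated with each of the following:

- $\mathbf z(t+1)$, by construction;
- $\mathbf z(t)$, which is uncorrelated with $\mathbf x^2(t)$ and $\mathbf v(t)$;
- $\mathbf y(t)$, because $\pi G(t)=0$.

By (9) it is uncorrelated with $\mathbf w(t)$. For $s>t$, $\mathbf w(s)$ is a linear function of $\mathbf x^2(t+1),\mathbf v(t+1),\dots,\mathbf v(s)$, all of which are uncorrelated with $\mathbf w(t)$. Joint Gaussianity proves the claim.

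The distribution of the process $\mathbf w$ is therefore unchanged if, in its formula, $\mathbf x^2(t)$ is replaced by $P^{22}(t)^{1/2}\boldsymbol\eta(t)$, where $\boldsymbol\eta$ is a new standard white noise. By (8), the resulting noise gains depend only on $\mu(t-\nu),\dots,\mu(t)$. The covariance of $\mathbf z(t)$ is constant for sufficiently negative $t$, and $A_0^{11}$ is Schur, so $\mathbf z$ is the series solution of (9). This gives an equivalent representation of dimension $h$ and noise memory $\nu$.

If $\mathcal S$ is regular, $Z$ and $P^{22}$ are constant, so the noise gains are affine. The reduced model is regular because $\det A=\det A^{11}\det A^{22}$.

**Part 3.** By parts 1 and 2, a regular $\mathcal S$ is minimal exactly when it is observable and $\mathcal V=\mathbb R^n$. By (2), $\mathcal V$ is contained in the span-reachable subspace of $\mathcal D_{\mathcal S}$. It therefore suffices to prove that $\mathcal V$ equals the controllable subspace $\mathcal V_*$ of $(A_0,B_{\mathcal S})$ whenever $\mathcal S$ is regular and $\mathcal D_{\mathcal S}$ is minimal.

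Let $\pi_*$ be the quotient map by $\mathcal V_*$. For $i\ge1$ we have $\pi_*A_i=0$ and $\pi_*K_i=0$, so $\mathcal V_*$ is invariant under all $A_i$. If $\pi_*P(t)=\pi_*P^\circ$, then (3) and the definition of $B_{\mathcal S}$ give

$$
\begin{aligned}
\pi_*P(t+1)&=\pi_*\big(A_0P^\circ A[t]^T+K_0K[t]^T\big)=\pi_*P^\circ,\\
\pi_*G(t)&=\pi_*\big(A_0P^\circ C[t]^T+K_0F[t]^T\big)=0 .
\end{aligned}
$$

Induction from sufficiently negative times shows that $\mathcal V\subseteq\mathcal V_*$.

Conversely, (8) with $\nu=0$ gives $\pi P(t)=\pi P^\circ$. Hence $Y=\pi P^\circ\pi^T$ satisfies

$$
Y=\bar A(a)Y\bar A(a)^T+\pi K(a)K(a)^T\pi^T\quad\text{for all }a .
$$

Both terms are semidefinite, so $\operatorname{Im}Y$ contains $\operatorname{Im}\pi K(a)$ and is invariant under $\bar A(a)$. Span-reachability gives $Y\succ0$.

For $i\ge1$, the coefficient of $a_i^2$ is a vanishing sum of two semidefinite matrices. Therefore $\pi A_i=0$ and $\pi K_i=0$. The identities $\pi P(t+1)=\pi P^\circ$ and $\pi G(t)=0$ now become

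$$
\pi\big(A_0P^\circ A(a)^T+K_0K(a)^T\big)=\pi P^\circ,\qquad \pi\big(A_0P^\circ C(a)^T+K_0F(a)^T\big)=0 .
$$

Comparing coefficients gives $\pi B_{\mathcal S}=0$, so $\mathcal V_*\subseteq\mathcal V$. ∎

### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Suppose that (5) holds. Then $P+\Delta$ satisfies the state covariance recursion of $\mathcal S'$ and is constant for sufficiently negative times. So it equals $P'$. By (3), $G'=G$ and $\Lambda'=\Lambda$, and (4) gives equivalence.

Now suppose that the models are equivalent. Both have Hankel rank $n$, so both are observable and $\mathcal V=\mathcal V'=\mathbb R^n$. A linear relation holds among the columns of the matrices $\Phi(0,s+1)G(s)$ exactly when it holds among the corresponding columns of $\mathcal H$. The same is true for $\mathcal S'$. There is therefore a nonsingular $T$ with
$$T\Phi(0,s+1)G(s)=\Phi'(0,s+1)G'(s)$$
for all signals and all $s<0$. Appending a scheduling value gives $TA(a)=A'(a)T$. The rows of $\mathcal H$ with $t=0$ give $C(a)=C'(a)T$.

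After this change of basis, $A$, $C$, $G$ and $\Lambda$ agree for the two models. Subtracting the two versions of (3) gives (5) with $\Delta=P'-P$.

Take two scheduling pasts with a common arbitrary continuation from time $0$, and let $X$ be the difference of the two matrices $\Delta(0)$. The left side of (5) is the same for both signals when $t\ge0$. So the two matrices $\Delta(t)$ differ by $X(t)=\Phi(t,0)X\Phi(t,0)^T$, and

$$
J[t]X(t)C[t]^T=0 .
$$

Lemma 2 with $\pi=I$ gives $X(n)=0$. Hence $\Delta(t)$ depends only on the last $n$ scheduling values.

Finally, suppose that $J(a)$ is injective for some $a$, and hence generically. For generic scheduling, $X(t)C[t]^T=0$. By symmetry $\operatorname{Im}X(t)\subseteq\ker C[t]$, so $A[t]$ is injective on $\operatorname{Im}X(t)$.

If $\Phi(t,0)$ is injective on $\operatorname{Im}X$, then $\operatorname{Im}X(t)=\Phi(t,0)\operatorname{Im}X$. Induction thus shows that every $\Phi(t,0)$ is injective on $\operatorname{Im}X$. Cancelling it in $X(t)C[t]^T=0$ gives $X\Phi(t,0)^TC[t]^T=0$ generically, and hence identically. Observability gives $X=0$, so $\Delta$ is constant. ∎

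*Proof of Theorem 3.* For part 1, $\Gamma=[I,\,-KF^{-1}]J$, so $J(a)$ is injective for some $a$. Thus (5) holds with constant $\Delta$. Multiply it on the left by $[I,\,-KF^{-1}]$ and on the right by $[I,\,-K'F'^{-1}]^T$. Both $M$ and $M'$ are annihilated, which leaves

$$
\Delta=\Gamma(a)\,\Delta\,\Gamma'(a)^T .
$$

Put $\mathcal U=\operatorname{Im}\Delta$. The identity gives $\mathcal U\subseteq\Gamma(a)\mathcal U$, and equality follows by counting dimensions. Transposing gives $\Gamma'(a)\mathcal U=\mathcal U$. Restricting to $\mathcal U$ and taking determinants,

$$
\det(\Gamma(a)|_{\mathcal U})\,\det(\Gamma'(a)|_{\mathcal U})=1 .
$$

Both factors are polynomials, so both are nonzero constants.

If $\mathcal U=0$, then $M'=M$. This gives $F'=FO$ with $O$ orthogonal, and then $K'=KO$, so the models are isomorphic. If $C$ is constant and $\Gamma_1$ is nonsingular, the coefficient of $a_1^{\dim\mathcal U}$ in the first determinant is $\det(\Gamma_1|_{\mathcal U})\neq0$. This excludes $\mathcal U\neq0$.

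For part 2, $\mathcal S$ is regular, so $\Delta$ is constant. The coefficient of $a_1^2$ in the leading block of (5) gives $A_1\Delta A_1^T=0$, and hence $\Delta=0$. ∎

### D. Proof of Theorem 4

We first record three identities. For every matrix $\tilde L$, equations (6) give

$$
\Pi(t+1)=(A-LC)\Pi(A-\tilde LC)^T+(K-LF)(K-\tilde LF)^T, \tag{10}
$$

since the coefficient of $\tilde L^T$ vanishes by the definition of $L$. Put $H=A-LC$. Consider two solutions of (6) with the same current scheduling value, mark the second by a tilde, and let $X=\Pi-\tilde\Pi$. Subtracting (10) and the transpose of its counterpart, and using the definitions of the two gains, we get

$$
X(t+1)=HX\tilde H^T,\qquad (L-\tilde L)\tilde\Omega=HXC^T. \tag{11}
$$

Also $H=\Gamma(I-\Pi C^T\Omega^{-1}C)$, so

$$
\det H=\det\Gamma\,\det R/\det\Omega. \tag{12}
$$

Clearly (i) excludes (ii). Suppose now that (ii) fails. Then for some $d$, either an innovation form with memory $d$ exists or $\delta_d=0$. We deduce (i).

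**Step 1: the impulse response has memory $d$.** Put $\gamma(s,s)=I$, and $\gamma(t,s)=C[t]\Phi(t,s+1)L(s)$ for $t>s$. By (6), $E[\mathbf y(t)\mathbf e(s)^T\mid\boldsymbol\mu]$ equals $\gamma(t,s)\Omega(s)$ for $t\ge s$, and it is zero for $t<s$. We claim that $\gamma(t,s)$ is almost surely a function of $\boldsymbol\mu(s-d),\dots,\boldsymbol\mu(t)$.

If an innovation form with memory $d$ exists, computing the same covariance from it gives $\gamma(t,s)=\mathsf C(t)\mathsf A(t-1)\cdots\mathsf A(s+1)\mathsf L(s)$. This proves the claim.

If $\delta_d=0$, choose predictors with coefficients $\alpha^{(j)}_k$ that converge to $\hat{\mathbf y}(0)$ in mean square. Along a subsequence they also converge in mean square conditionally on almost every $\boldsymbol\mu$. Correlating with $\mathbf e(s)$, $s<0$, and cancelling $\Omega(s)$ gives

$$
\gamma(0,s)=\lim_j\sum_{k=1}^{-s}\alpha_k^{(j)}\,\gamma(-k,s).
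$$

The claim follows by stationarity and induction on $t-s$.

**Step 2: the gain has memory $d$.** Resample the scheduling before time $s-d$ independently, and let $\tilde L(s)$ be the resulting gain. By Step 1,
$$C[t]\Phi(t,s+1)\big(L(s)-\tilde L(s)\big)=0$$
almost surely for all $t>s$. The scheduling after time $s$ has a density and is independent of the last factor. Observability therefore gives $L(s)=\tilde L(s)$.

So $L(s)$ is almost surely a function of $\boldsymbol\mu(s-d),\dots,\boldsymbol\mu(s)$. By (6), it is also a rational function of these values and of $\Pi(s-d)$, which is independent of them. Fixing a typical value of $\Pi(s-d)$ shows that $L(s)$, and hence $H(s)$, is almost surely a fixed rational function of $\boldsymbol\mu(s-d),\dots,\boldsymbol\mu(s)$. Let $\nu\le n$ be the index of $H$, and let $\Psi$ be its transition matrix.

**Step 3: the error covariance has memory $\nu$.** Now resample the scheduling before time $0$, and put $\tau=\max(d,\nu)$. By (11),
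$$X(t)=\Psi(t,0)X(0)\tilde\Psi(t,0)^T.$$
For $t\ge\tau$ the two gains agree, so $H(t)X(t)C[t]^T=0$. By Lemma 1, $H(t)$ is injective on $\operatorname{Im}\Psi(t,0)\supseteq\operatorname{Im}X(t)$. Therefore
$$X(t)C[t]^T=0,\qquad t\ge\tau.$$
For these times (11) becomes $X(t+1)=H(t)X(t)A[t]^T$. Consequently,

$$
\Psi(t,\tau)X(\tau)\Phi(t,\tau)^TC[t]^T=0,\qquad t\ge\tau .
$$

Lemma 1 allows us to cancel $\Psi(t,\tau)$. The matrix $X(\tau)$ is independent of the scheduling from time $\tau$ on, so observability gives $X(\tau)=0$. That is,
$$\Psi(\tau,\nu)X(\nu)\tilde\Psi(\tau,\nu)^T=0.$$
As $X(\nu)$ is symmetric, its columns lie in both $\operatorname{Im}\Psi(\nu,0)$ and $\operatorname{Im}\tilde\Psi(\nu,0)$. Applying Lemma 1 on each side gives $X(\nu)=0$.

Thus $\Pi(\nu)$ is unchanged by resampling the scheduling before time $0$. It is almost surely a function of $\boldsymbol\mu(0),\dots,\boldsymbol\mu(\nu-1)$, and (i) follows.

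**Step 4: the special cases.** If $\det\Gamma\not\equiv0$ and (i) holds, then (12) gives $\nu=0$ in Step 2. By Step 3, $\Pi$ is constant. The converse is immediate.

Let $C,F$ be constant and $\Gamma_1$ nonsingular, and assume (i). Then $\Pi$ is constant. Let $\Theta$ be the orthogonal projection onto the row space of $[C\Pi^{1/2}\ \ F]$. The Riccati equation in (6) reads

$$
\Pi=[A(a)\Pi^{1/2}\ \ K(a)]\,(I-\Theta)\,[A(a)\Pi^{1/2}\ \ K(a)]^T .
$$

It holds on a set of positive measure, and hence for all $a$. The coefficient of $a_1^2$ gives $[A_1\Pi^{1/2}\ \ K_1](I-\Theta)=0$. So
$$[A_1\Pi^{1/2}\ \ K_1]=Y\,[C\Pi^{1/2}\ \ F]$$
for some matrix $Y$. The second block gives $Y=K_1F^\dagger$, and the first then gives $\Gamma_1\Pi^{1/2}=0$. Hence $\Pi=0$.

Conversely, $\Pi=0$ implies (i). It also gives $\mathbf e=F\mathbf v$, and the Riccati equation becomes $K(a)(I-F^\dagger F)K(a)^T=0$, so $K=KF^\dagger F$. ∎

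### E. Proof of Theorem 5

Put $\varepsilon=\|\hat\theta-\theta\|$. The regressors are bounded, and their population Gram matrix is nonsingular because $\boldsymbol\mu$ has a density. The conditional expectation (7) lies in their span. By the ergodic theorem, $\varepsilon\to0$ almost surely. Below, $\varepsilon$ is small and the constants in $O(\cdot)$ do not depend on the data.

**Step 1: the matrices $A$ and $C$.** By Lemma 3(b), every $P(t)$ for every signal lies in $\mathcal A$. Since $G(t)$ is affine in $P(t)$, its columns lie in $\operatorname{Im}\mathsf G$. As $h=n$, it follows that $\mathsf R$ has full row rank and $\mathsf O$ has full column rank.

Put $T=U^T\mathsf O$. Then $T\,\mathsf RV=\Sigma+O(\varepsilon)$. The matrices $T$, $\mathsf RV$ and $\Sigma^{-1}$ are bounded, so $T^{-1}$ is bounded and $\mathsf RV\Sigma^{-1}=T^{-1}+O(\varepsilon)$. Hence

$$
\hat A_i=TA_iT^{-1}+O(\varepsilon),\qquad \hat C_j=C_jT^{-1}+O(\varepsilon).
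$$

Step 3 of the algorithm commutes with changes of basis, so we may take $T=I$. In particular, $\hat A$ is mean-square stable and $\hat A_0$ is Schur.

**Step 2: finitely many coefficients suffice.** Suppose that $W$ is symmetric and $\theta(A,C,W)=0$. For the associated signed model and any $P(0)\in\mathcal A$, the formal covariances between time $0$ and times $0,\dots,2n$ vanish. If $C_jA_w$ annihilates a vector for all $j$ and all $|w|<n$, it does so for all $w$. So the covariances vanish at all lags.

Since $\mathcal A$ is invariant, they vanish for all starting times as well, and every element of $\mathcal A$ is null. By Lemma 3(a), the formal covariances vanish for every scheduling signal.

If in addition $W\succeq0$, the corresponding asLPV-SSA has zero output. Then $F=0$ and $C[t]\Phi(t,s+1)K[s]=0$ for all $t>s$. Observability gives $K=0$, so $W=0$. By compactness and continuity, there is $c_0>0$ such that
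$$\|\theta(\hat A,\hat C,W)\|\ge c_0\|W\|\quad\text{for all }W\succeq0.$$
Hence the minimum in step 3 of the algorithm is attained, and the minimizers are bounded.

**Step 3: the error.** Let $W^\circ\succeq0$ correspond to the true system. Using it as a competitor gives $\theta(\hat A,\hat C,\hat W)-\hat\theta=O(\varepsilon)$. Since $\hat W$ is bounded, $\theta(A,C,\hat W-W^\circ)=O(\varepsilon)$. This map is linear in its last argument, so

$$
\hat W=W^\circ+W'+O(\varepsilon),\qquad \theta(A,C,W')=0,
$$

with $W'$ bounded. By Step 2, the signed model $(A,C,W^\circ+W')$ has exactly the covariances of $\mathcal S$ for every signal. Its parameters are within $O(\varepsilon)$ of those of $\hat{\mathcal S}_N$. For a fixed signal and fixed times, the covariances are smooth functions of the parameters. This proves part 1.

Under the assumption of part 2, fix $\lambda_1\in(\lambda,1)$. Variation of constants gives
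$$\|\hat\Phi(t,s)-\Phi(t,s)\|=O(\varepsilon\lambda_1^{t-s}),$$
uniformly over signals with values in $\mathcal P$. Summing the geometric series for the covariances bounds their error uniformly by $O(\varepsilon)$.

Finally, let $\boldsymbol\mu$ take its values in $\mathcal P$. Truncating (2) after $r$ terms changes $\mathbf y(t)$ by $O(\lambda^r)$ in $L^4$. The products averaged in step 1 of the algorithm therefore have exponentially decaying autocovariances, and their sample means have variance $O(1/N)$. Thus $\varepsilon=O_P(N^{-1/2})$. ∎
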